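# Minimax Optimal Confidence Intervals for Label Probabilities in Programmatic Weak Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programmatic weak supervision labels a dataset by combining the guesses of weak labeling functions (LFs). Álvarez, Mazuelas, An, and Dasgupta obtained confidence intervals for label probabilities that hold simultaneously for all groups of instances. Their intervals exceed the optimal ones, given by the exact expectations of $d$ features, by an amount controlled by the norm of a dual solution. That norm can be exponential in $d$. This paper removes the dual norm. Using $O(k)$ labeled instances, we obtain intervals with simultaneous coverage $1-\delta$ whose excess has order $\sqrt{(d+\log(1/\delta))/(\alpha k)}$, plus a lower-order term, on all groups with at least a fraction $\alpha$ of the instances. The result holds for arbitrary LFs, features, and labels, and we prove a matching lower bound. We also show that every method based on a confidence region for the expectations can need exponentially more labels. Finally, we give a polynomial-time algorithm with excess of order $k^{-1/2}$ and polynomial dependence on $d$.

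## I. Introduction

Programmatic weak supervision replaces manual labeling with inexpensive LFs that guess labels, guess probabilities, or abstain [2]. The errors of the LFs can depend on each other in unknown ways. Minimax methods avoid modeling this dependence by considering all the labelings that agree with estimates of the LFs' performance [3]–[5].

Álvarez et al. [1] used this approach to assess label probabilities. Their uncertainty set constrains the expectation of a feature mapping to lie in a box. Their main theorem shows that the resulting intervals cover the label probabilities of all groups whenever the box contains the exact expectation. They also compare these intervals with the optimal intervals given by the exact expectation. The difference is at most the size of the box times the 1-norm of a dual solution.

Related guarantees depend on similar quantities. The convergence bound for minimax predictions in [5] is proportional to the norm of the optimal parameter, and the asymptotic intervals for performance metrics in [6] assume bounded dual solutions. For general linear programs with estimated coefficients, the optimal value has no uniformly consistent estimator, and the uniform inference in [7] uses a condition on singular values. The intervals in [8] shrink at the parametric rate for each fixed distribution. The finite-sample bounds in [9] hold simultaneously for all objectives, and their excess is again proportional to a bound on the dual norm.

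The dual norm is not under the user's control. We show below that, with 0-1 features, the intervals of [1] can equal $[0,1]$ until exponentially many labels are collected, although the optimal intervals are single points.

The difficulty can be avoided because a confidence interval only has to cover the actual probability, and need not cover the whole optimal interval. This distinction is familiar in partial identification [10]. We exploit it by using the labeled instances to estimate clipped dual functions in place of the features. The contributions are the following.

- We construct intervals with simultaneous coverage whose excess over the optimal intervals is independent of dual norms, of the scale of the features, and of the size of the dataset (Theorem 1).
- We prove that every method based on a confidence region for the expectation can need exponentially more labeled instances (Theorem 2).
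- We prove a lower bound for all methods that matches the leading term of the excess up to a universal constant (Theorem 3).
- We give a polynomial-time algorithm that keeps the exponential improvement (Theorem 4).

Section II formulates the problem and constructs the uncertainty sets. Section III analyzes the confidence intervals, and Section IV addresses their computation. The appendices contain three lemmas and the proof of Theorem 1.

*Notation:* $\mathbb I$ denotes the indicator function, $\|\cdot\|$ the Euclidean norm, $\mathbf e_j$ the $j$-th canonical vector, and $a_+=\max(a,0)$. The letter $C$ denotes universal constants that can change between occurrences, and $a\lesssim b$ means $a\le Cb$.

## II. Methodology based on uncertainty sets with clipped constraints

This section defines the excess of a confidence interval and describes the uncertainty sets used to control it.

### A. Problem formulation

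We use the setting of [1]. There are $n$ instances with fixed unknown labels $y_1,\dots,y_n\in\mathcal Y=\{1,\dots,T\}$, $T\ge2$. The guesses $\Lambda_i$ of the LFs at instance $i$ determine known feature vectors $\Phi_i(y)=\Phi(\Lambda_i,y)\in\mathbb R^d$. For example, the *error features* of $d$ LFs that guess labels or abstain have components $\mathbb I\{L_i^j\ne y\}$, where $L_i^j$ is the output of the $j$-th LF.

For label distributions $\mathrm p=(\mathrm p_1,\dots,\mathrm p_n)$ and a function $h$ of pairs $(i,y)$, let
$$\mathbb E_{\mathrm p}h=\frac1n\sum_{i=1}^n\sum_{y\in\mathcal Y}\mathrm p_i(y)h(i,y).$$
We identify a labeling with its point masses. The actual labeling is denoted by $\mathrm p^*$, and we write $\mathbb E_*=\mathbb E_{\mathrm p^*}$ and $\tau=\mathbb E_*\Phi$.

For a non-empty group $\mathcal I\subseteq\{1,\dots,n\}$, let $\alpha_{\mathcal I}=|\mathcal I|/n$ and $\mathrm p_{\mathcal I}(y)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathrm p_i(y)$. The actual label probability is $\mathrm p^*_{\mathcal I}(y)$. An uncertainty set gives the interval $[\underline{\mathrm p}_{\mathcal I}(y),\overline{\mathrm p}_{\mathcal I}(y)]$ between the minimum and the maximum of $\mathrm p_{\mathcal I}(y)$ over the set. The uncertainty sets considered in [1] are
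$$\mathcal U=\{\mathrm p:|\mathbb E_{\mathrm p}\Phi-\widehat\tau|\preceq\lambda\},\qquad \mathcal U^*=\{\mathrm p:\mathbb E_{\mathrm p}\Phi=\tau\},$$
where the inequality is component-wise. The intervals $[\underline{\mathrm p}^*_{\mathcal I}(y),\overline{\mathrm p}^*_{\mathcal I}(y)]$ given by $\mathcal U^*$ are called *optimal*. We define the *excess* of an interval as
$$\mathrm{exc}_{\mathcal I}(y)=\max\big\{\overline{\mathrm p}_{\mathcal I}(y)-\overline{\mathrm p}^*_{\mathcal I}(y),\ \underline{\mathrm p}^*_{\mathcal I}(y)-\underline{\mathrm p}_{\mathcal I}(y),\ 0\big\}.$$
If $|\tau-\widehat\tau|\preceq\lambda$, Theorems 1 and 2 of [1] show that all the intervals given by $\mathcal U$ cover the actual probabilities and satisfy
$$\mathrm{exc}_{\mathcal I}(y)\le2\|\lambda\|_\infty\max\|\mu\|_1,\tag{1}$$
where the maximum is over the dual solutions of the programs that define the endpoints for $\mathcal U$ and $\mathcal U^*$.

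We observe the labels of $2k$ instances drawn independently and uniformly. A uniformly random subset of size $2k$ can simulate such draws, so our upper bounds also apply to it. The labeled pairs are split into two halves, with sample averages $\widehat{\mathbb E}_1$ and $\widehat{\mathbb E}_2$.

### B. Uncertainty sets given by clipped gaps

For $\mu\in\mathbb R^d$, define the *gap* of a label and two bounded versions of it,
$$g_\mu(i,y)=\max_{\tilde y\in\mathcal Y}\big(\Phi_i(\tilde y)-\Phi_i(y)\big)^\top\mu,\qquad \bar g_\mu=\min(1,g_\mu),\qquad \sigma_\mu=\min\big(1,(g_\mu-1)_+\big).$$
The gap is non-negative, subadditive, and positively homogeneous in $\mu$. The dual problems for $\mathcal U^*$ depend on the labels only through $\mathbb E_*g_\mu$. Lemma 5 shows that the dual bounds remain valid if $g_\mu$ is replaced by $\bar g_\mu$, whose expectation can be estimated however large $\mu$ is. A related truncation gives norm-free bounds for prediction with the hinge loss in [11].

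We say that $\mathrm p$ *passes the test* $(h,j,x)$ if
$$|\mathbb E_{\mathrm p}h-\widehat{\mathbb E}_jh|\le\sqrt{x\,\mathbb E_{\mathrm p}|h|}+x.\tag{2}$$
Each test is a closed convex constraint on $\mathrm p$, in the spirit of outcome indistinguishability [12]. For $h\ge0$, inequality (2) implies
$$\mathbb E_{\mathrm p}h\le2\widehat{\mathbb E}_jh+3x,\qquad \widehat{\mathbb E}_jh\le\tfrac32(\mathbb E_{\mathrm p}h+x).\tag{3}$$

Fix $\delta\in(0,1)$ and $\alpha\in(0,1]$, and let
$$\kappa=d+\log\frac{16}\delta,\qquad \rho=\frac\kappa{\alpha k},\qquad D=C_0\,\frac{d\log(2kT)+\log(1/\delta)}k,$$
where $C_0$ is a universal constant fixed in Appendix A. The uncertainty set is built in three steps.

**Step 1: a preliminary set.** Let $\mathcal V_1$ be the set of $\mathrm p$ that pass $(\bar g_\mu,1,D)$ and $(\sigma_\mu,1,D)$ for all $\mu\in\mathbb R^d$. If $\rho>1$ or $\mathcal V_1$ contains no labeling, take $\mathcal V=\mathcal V_1$ and stop. Otherwise, choose a reference labeling $\mathrm p'\in\mathcal V_1$, with labels $y_1',\dots,y_n'$. It will act as a control variate, as the predictions do in [13]. Let $f_\mu(i,y)$ be the projection onto $[-1,1]$ of
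$$\big(\Phi_i(y'_i)-\Phi_i(y)\big)^\top\mu=g_\mu(i,y)-g_\mu(i,y'_i).$$

**Step 2: nets of dual vectors.** Let $b$ be the bound on dual solutions given by Lemma 5. Its value does not affect the guarantees. Define
$$Q(\mu)=\frac{\|\mu\|}b+k\,\widehat{\mathbb E}_1\log(1+\rho g_\mu),\qquad \mathcal A=\Big\{\nu\in\mathbb R^d:k\,\widehat{\mathbb E}_1\frac{\rho g_\nu}{1+\rho g_\nu}\le2d\Big\}.$$
Let $M=\lfloor\log_2(1/\rho)\rfloor$ and $\mathcal N_{-1}=\{0\}$. For $0\le l\le M$, let $\mathcal N_l$ be a maximal subset of $\{\mu:Q(\mu)\le3\kappa(l+1)\}$ such that the sets $\mu+2^{-l}\mathcal A$, $\mu\in\mathcal N_l$, are disjoint. Lemma 7 shows that these nets are finite.

**Step 3: tests on the second half.** Let $\mathcal V$ be the set of $\mathrm p\in\mathcal V_1$ that pass

- the tests $(f_\nu-f_{\nu'},2,x_l)$ for $0\le l\le M$, $\nu\in\mathcal N_l$, and $\nu'\in\mathcal N_{l-1}$, where $x_l=36\kappa(l+1)/k$;
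- the tests $(r_{\mu,\nu},2,D)$ for $\mu,\nu\in\mathbb R^d$, where $r_{\mu,\nu}(i,y)=\bar g_\mu(i,y)-\bar g_\mu(i,y'_i)-f_\nu(i,y)$.

The set $\mathcal V$ is convex and compact. If it is empty, we report the interval $[0,1]$. Step 1 removes the dual norm from the excess, and Steps 2 and 3 remove the logarithmic factors from its leading term.

## III. Confidence intervals for label probabilities using clipped constraints

This section bounds the excess of the intervals given by $\mathcal V$, compares them with existing intervals, and shows their optimality.

**Theorem 1.** For any feature mapping and any labels, the following statements hold together with probability at least $1-\delta$. For every group $\mathcal I$ and label $y$, the interval given by $\mathcal V$ satisfies
$$\mathrm p^*_{\mathcal I}(y)\in\big[\underline{\mathrm p}_{\mathcal I}(y),\overline{\mathrm p}_{\mathcal I}(y)\big],\qquad \mathrm{exc}_{\mathcal I}(y)\le C\sqrt{\frac{d\log(2kT)+\log(1/\delta)}{\alpha_{\mathcal I}k}}.\tag{4}$$
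For every group with $|\mathcal I|\ge\alpha n$ and every label $y$,
$$\mathrm{exc}_{\mathcal I}(y)\le C\left(\sqrt{\frac{d+\log(1/\delta)}{\alpha k}}+\frac{d\log(2kT)}{\alpha k}\right).\tag{5}$$

*Proof.* See Appendix B. ∎

In contrast with (1), these bounds depend on the feature mapping only through its dimension. The leading term in (5) is also independent of the number of classes. Coverage and excess hold on a single event, so the groups can be chosen after seeing the labeled instances or other intervals. A group need not contain any labeled instance.

Bound (1) can be smaller than (5) if the dual norm is small or $\lambda$ comes from accurate prior knowledge. The two guarantees can be combined. If the box has coverage $1-\delta'$, then with probability at least $1-\delta-\delta'$ the intervals given by $\mathcal V\cap\mathcal U$ satisfy (4) and (5) and are contained in those of [1].

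### A. Benefits over confidence regions for the expectation

The next result shows that neither a sharper analysis of the box nor a better region for $\tau$ can give Theorem 1. Its proof uses the doubling pattern familiar from threshold functions that need large weights [15].

**Theorem 2.** For every $d\ge2$, there is a dataset with $T=2$, $n=2^{d-1}+1$, and the error features of $d$ LFs, together with a labeling, for which all the optimal intervals are single points and the following holds.

Let $\mathcal R\subseteq\mathbb R^d$ be any region computed from the labeled instances that, for every labeling, contains the exact expectation with probability at least $1-\delta$. Then, with probability at least $1-2\delta-2k/n$, the uncertainty set $\{\mathrm p:\mathbb E_{\mathrm p}\Phi\in\mathcal R\}$ gives the interval $[0,1]$ for every group that omits the first instance.

*Proof.* Divide the instances into blocks $\mathcal B_0,\dots,\mathcal B_d$, where $\mathcal B_0=\{1\}$, $|\mathcal B_1|=1$, and $|\mathcal B_s|=2^{s-2}$ for $s\ge2$. The $j$-th LF guesses label 1 on $\mathcal B_j$ and label 2 on $\mathcal B_1,\dots,\mathcal B_{j-1}$. The first LF also guesses label 1 on $\mathcal B_0$. All other outputs are abstentions, and all actual labels equal 1.

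The vector $\mathbf x_i=\Phi_i(2)-\Phi_i(1)$ equals $\mathbf e_1$ on $\mathcal B_0$ and $\mathbf e_s-\sum_{j>s}\mathbf e_j$ on $\mathcal B_s$, $s\ge1$. Every $\mathbf x_i$ has a positive inner product with $(2^{d-1},\dots,2,1)$. Since
$$\mathbb E_{\mathrm p}\Phi-\tau=\frac1n\sum_i\mathrm p_i(2)\mathbf x_i,$$
we get $\mathcal U^*=\{\mathrm p^*\}$.

Let $\mathrm p^{a}$ be the labeling that assigns label 2 exactly to $\mathcal B_0$, and $\mathrm p^{b}$ the one that assigns label 2 exactly to the other instances. The block sizes give $\sum_{i\notin\mathcal B_0}\mathbf x_i=\mathbf e_1$. Hence both labelings have expectation $\tau'=\tau+\mathbf e_1/n$.

The observations under $\mathrm p^*$ and $\mathrm p^a$ coincide unless the first instance is drawn, which has probability at most $2k/n$. Under $\mathrm p^*$, the region therefore contains both $\tau$ and $\tau'$ with probability at least $1-2\delta-2k/n$. On that event, the uncertainty set contains both $\mathrm p^*$ and $\mathrm p^b$. ∎

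For this dataset and $\delta=0.05$, the intervals of [1] with any valid choice of $\widehat\tau$ and $\lambda$ need $\Omega(2^d)$ labeled instances to become informative with high probability. For fixed $\alpha$, Theorem 1 reaches any fixed width with $O(d\log d)$ labeled instances.

The example also explains why the excess is one-sided. For the complement of $\mathcal B_0$, the optimal interval is a point under $\mathrm p^*$ and is $[0,1]$ under $\mathrm p^a$. Its endpoints therefore cannot be estimated from few labels, even though valid intervals that are nearly contained in it exist.

### B. Optimality of confidence intervals

The following lower bound applies to all methods, including those that do not use uncertainty sets.

**Theorem 3.** Let $d,k\ge1$, $T\ge2$, $0<\alpha\le1/2$, and $0<\delta\le1/16$. There is a dataset with the error features of $d$ LFs for which the following holds. Suppose that for every labeling, with probability at least $1-\delta$, a method gives intervals that cover the actual probabilities and have excess at most $\varepsilon$ for all groups with $|\mathcal I|\ge\alpha n$. Then
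$$\varepsilon\ge\frac1C\min\left\{1,\sqrt{\frac{d+\log(1/\delta)}{\alpha k}}\right\}.$$

*Proof.* Take $d$ disjoint blocks of size $q$ among $n=\lfloor dq/(2\alpha)\rfloor$ instances. Then $q/n\le4\alpha/d$, and a union of at least $d/2$ blocks has at least $\alpha n$ instances. The $j$-th LF guesses label 1 on block $j$ and abstains elsewhere. The expectation $\tau$ determines the proportion $\theta_j$ of label 1 in each block. Hence the optimal interval for label 1 in a union of blocks is a single point.

Choose $\widehat\theta\in\mathbb R^d$ whose average over each set $\mathcal J$ of at least $d/2$ blocks lies in the reported interval, and take $\widehat\theta=0$ if there is none. When the method succeeds, such a vector exists and $|\sum_{j\in\mathcal J}(\widehat\theta_j-\theta_j)|\le\varepsilon d$ for all these sets. Apply this inequality to the set of all blocks and to the larger of $\{j:\widehat\theta_j\ge\theta_j\}$ and its complement. We obtain $\|\widehat\theta-\theta\|_1\le3\varepsilon d$.

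Let
$$\gamma=\min\left\{\frac14,\ \frac1{25}\sqrt{\frac{\max(d,\log(1/\delta))}{\alpha k}}\right\}$$
and suppose that $\varepsilon\le\gamma/96$. For $\omega\in\{-1,1\}^d$, draw the labels in block $j$ independently, equal to 1 with probability $1/2+\omega_j\gamma$ and to 2 otherwise. Keep the remaining labels fixed. For $q$ large enough, $\max_j|\theta_j-1/2-\omega_j\gamma|\le\gamma/2$ with probability at least $1-\delta$. With probability at least $1-2\delta$, the signs of $\widehat\theta_j-1/2$ then recover $\omega$ with at most $6\varepsilon d/\gamma\le d/16$ errors.

The observations can be generated from $2k$ independent draws with fresh labels, by reusing the first label whenever an instance is repeated. The Kullback–Leibler divergence between Bernoulli distributions with means $1/2\pm\gamma$ is at most $16\gamma^2$. By data processing, changing $s$ coordinates of $\omega$ gives a divergence between observations of at most $128\alpha k\gamma^2s/d$.

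Suppose $d\ge\log(1/\delta)$. The divergence for $s=1$ is then at most $1/2$. Assouad's lemma [16, Theorem 2.12] states that if all such divergences are at most $K$, some $\omega$ has at least $\frac d2(1-\sqrt{K/2})$ expected errors. This gives $d/4$ expected errors, whereas our estimate has at most $d/16+2\delta d<d/4$.

Suppose $d<\log(1/\delta)$. A majority vote over the estimated signs distinguishes $\omega=(1,\dots,1)$ from $-\omega$ with both error probabilities at most $2\delta$. For distributions at divergence $K$, the larger error probability is at least $e^{-K}/4$ [16, Theorem 2.2]. Hence $K\ge\log\frac1{8\delta}\ge\frac14\log\frac1\delta$, whereas $K\le\frac{128}{625}\log\frac1\delta$.

Both cases are contradictory, so $\varepsilon>\gamma/96$. ∎

For $\alpha\le1/2$ and $\delta\le1/16$, Theorems 1 and 3 determine the minimax excess up to a universal constant whenever $\alpha k\ge d\log^2(2kT)$. For smaller samples, (4) is within a factor $C\sqrt{\log(2kT)}$ of the lower bound.

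## IV. Confidence intervals in polynomial time

The set $\mathcal V$ has infinitely many constraints, and the clipped gaps are not convex in $\mu$. This section shows that a good clipped dual bound can nevertheless be found efficiently. We count arithmetic operations, square roots, comparisons, and uniform or Gaussian draws at unit cost.

**Theorem 4.** Suppose the feature components are integers with absolute value at most $2^\beta$, $\beta\ge0$, and let $\Gamma=d+\beta+\log(2kT/\delta)$. There is a randomized algorithm that, given $\mathcal I$ and $y$, returns an interval using a number of operations polynomial in $n,T,k,\Gamma$. With probability at least $1-\delta$ over the labeled instances, the following holds for all $\mathcal I$ and $y$.

- Every interval that the algorithm can return contains $\mathrm p^*_{\mathcal I}(y)$.
- With probability at least $1/2$ over the algorithm's own randomness, $\mathrm{exc}_{\mathcal I}(y)\le\Gamma^C/(\alpha_{\mathcal I}\sqrt k)$.

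*Proof.* See Appendix C. ∎

Error features have $\beta=0$, and rational features can be rescaled without changing $\mathcal U^*$. Intersecting the outputs of $s$ runs raises the probability $1/2$ to $1-2^{-s}$ at no cost in coverage. In particular, for fixed $\alpha$ the dataset of Theorem 2 needs only polynomially many labels in $d$.

Minimization of convex functions from inexact values is classical [17], [18]. The additional ingredient here is a dichotomy. At each point examined, either the clipped dual bound is already good, or a convex minorant of the dual objective, measured from the target value, can be estimated with small relative error.

## V. Conclusion

Clipping the dual functions yields intervals with simultaneous coverage that are nearly contained in the optimal intervals, whatever the LFs and the feature mapping. The leading term of their excess is minimax optimal. The number of labels they need can be exponentially smaller than that needed by any confidence region for the feature expectation, and this improvement persists under polynomial-time computation.

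**Limitations and future work:** The results are theoretical, and the constants have not been optimized. They require randomly sampled labels, whereas [1] can also use prior knowledge. We do not know whether the logarithm in the second term of (5) is needed. The algorithm in Theorem 4 loses a large polynomial factor in $\Gamma$ and a factor $\alpha_{\mathcal I}^{-1/2}$, and attaining (5) in polynomial time remains open.

## Appendix A. Duality, deviation, and covering lemmas

For a $\{0,1\}$-valued function $w$ of pairs, let
$$F_w(\mu)=\frac1n\sum_{i=1}^n\max_{y\in\mathcal Y}\{w(i,y)-g_\mu(i,y)\},\qquad H_w=\max_{\mathrm p\in\mathcal U^*}\mathbb E_{\mathrm p}w.$$
Each term in the sum lies in $[0,1]$, because some label has zero gap.

Given $\mathcal I$ and $y$, we use $w^+(i,\tilde y)=\mathbb I\{i\in\mathcal I,\tilde y=y\}$ and $w^-(i,\tilde y)=\mathbb I\{i\in\mathcal I,\tilde y\ne y\}$. Since
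$$\mathrm p_{\mathcal I}(y)=\mathbb E_{\mathrm p}w^+/\alpha_{\mathcal I}=1-\mathbb E_{\mathrm p}w^-/\alpha_{\mathcal I},\tag{6}$$
upper bounds for these two expectations give both endpoints of an interval.

**Lemma 5.** For all $\mathrm p$, $w$, and $\mu$,
$$\mathbb E_{\mathrm p}w\le F_w(\mu)+\mathbb E_{\mathrm p}\bar g_\mu.\tag{7}$$
In addition, $H_w=\min_\mu\{F_w(\mu)+\mathbb E_*g_\mu\}$. The minimum is attained at some $\mu^*$ with $\|\mu^*\|\le b$, where $b>0$ depends only on the feature vectors. For the features in Theorem 4, one can take $b=\sqrt d\,d!\,2^{(\beta+1)d}$.

*Proof.* Let $a_i$ be the $i$-th term in $F_w(\mu)$. Then $w(i,y)\le a_i+g_\mu(i,y)$ and $w(i,y)\le1\le a_i+1$, which gives (7). Next,
$$F_w(\mu)+\mathbb E_*g_\mu=-\tau^\top\mu+\frac1n\sum_{i=1}^n\max_y\{\Phi_i(y)^\top\mu+w(i,y)\}.$$
The minimum of the right-hand side is $H_w$ by linear programming duality [1, Lemma 6].

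This function is non-negative. It is affine on each cell determined by the coordinate hyperplanes and the hyperplanes $(\Phi_i(y)-\Phi_i(\tilde y))^\top\mu\in\{-1,0,1\}$. These cells contain no lines, so the minimum is attained at a vertex. There are finitely many vertices, and they depend only on the features. Cramer's rule gives the stated value of $b$. ∎

**Lemma 6.** Let $\mathcal E$ be a family of sets of pairs, independent of half $j$, that cuts out at most $S$ subsets from any $2k$ pairs. Let $x=4\log(8S/\delta)/k$. With probability at least $1-\delta$, $\mathrm p^*$ passes $(\mathbb I_E,j,x)$ for all $E\in\mathcal E$. On that event, it also passes $(h,j,4x)$ for every $h$ with $|h|\le2$ whose level sets $\{h>u\}$ and $\{-h>u\}$, $u\ge0$, belong to $\mathcal E$.

*Proof.* Write $P=\mathbb E_*\mathbb I_E$ and $\widehat P=\widehat{\mathbb E}_j\mathbb I_E$. The relative deviation inequalities of Vapnik and Chervonenkis [21, Theorem 5.1] state that each of
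$$P-\widehat P\le\sqrt{xP},\qquad \widehat P-P\le\sqrt{x\widehat P}$$
holds for all $E\in\mathcal E$ with probability at least $1-\delta/2$. The second implies $\sqrt{\widehat P}\le\sqrt P+\sqrt x$, and the first claim follows. For the second claim, integrate over the two families of level sets with $u\in[0,2]$ and apply the Cauchy–Schwarz inequality. ∎

We apply this lemma to the level sets of $g_\mu$, $\bar g_\mu$, $\sigma_\mu$, and $r_{\mu,\nu}$. Membership of a fixed pair in such a set is determined by the signs of $O(T^2)$ affine functions of $(\mu,\nu,u)$. Since $N$ affine functions on $\mathbb R^q$ have at most $(2N+1)^q$ sign patterns, these families satisfy
$$\log S\lesssim d\log(2kT).\tag{8}$$
We fix $C_0$ so that $D\ge16\log(32S/\delta)/k$.

The last lemma bounds the size of the nets with no dependence on the features or on $b$. It uses a Gibbs measure with a logarithmically truncated loss. Soft truncation and Gibbs measures are used in [14] to remove logarithmic factors in regression.

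**Lemma 7.** For $0\le l\le M$, we have $|\mathcal N_l|\le e^{4\kappa(l+1)}$. Every $\mu$ with $Q(\mu)\le3\kappa(l+1)$ belongs to $\mathcal N_l+2^{-l}(\mathcal A-\mathcal A)$.

*Proof.* Let $\pi$ be the probability measure on $\mathbb R^d$ with density proportional to $e^{-Q}$. Differentiate the identity $\int e^{-Q(t\nu)}d\nu=t^{-d}\int e^{-Q(\nu)}d\nu$ at $t=1$. The factor $e^{-t\|\nu\|/b}$ justifies differentiation under the integral, and we get
$$\int\Big(\frac{\|\nu\|}b+k\,\widehat{\mathbb E}_1\frac{\rho g_\nu}{1+\rho g_\nu}\Big)\,d\pi(\nu)=d.$$
Markov's inequality then gives $\pi(\mathcal A)\ge1/2$.

The function $Q$ is subadditive, and $Q(t\nu)\le Q(\nu)$ for $0<t\le1$. A change of variables therefore gives
$$\pi(\mu+t\mathcal A)\ge t^de^{-Q(\mu)}\pi(\mathcal A).$$
The translates that define $\mathcal N_l$ are disjoint, so $|\mathcal N_l|\le2\cdot2^{ld}e^{3\kappa(l+1)}\le e^{4\kappa(l+1)}$. The second claim follows from maximality. ∎

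## Appendix B. Proof of Theorem 1

*Coverage.* By Lemma 6 and the choice of $C_0$, we have $\mathrm p^*\in\mathcal V_1$ with probability at least $1-\delta/4$. In that case a reference labeling exists.

If $\rho\le1$, condition on the first half. By Lemma 6, $\mathrm p^*$ passes all the tests $(r_{\mu,\nu},2,D)$ with probability at least $1-\delta/4$. Each function $h=f_\nu-f_{\nu'}$ has $|h|\le2$ and variance at most $2\mathbb E_*|h|$. By Bernstein's inequality, $\mathrm p^*$ fails $(h,2,x_l)$ with probability at most $2e^{-kx_l/4}=2e^{-9\kappa(l+1)}$. By Lemma 7, level $l$ has at most $e^{8\kappa(l+1)}$ such tests. Their total failure probability is at most $4e^{-\kappa}\le\delta/4$.

Hence $\mathrm p^*\in\mathcal V$ with probability at least $1-3\delta/4$, which gives coverage for all groups and labels. We work on this event from now on.

*The bound in (4).* Applying (3) to $\mathrm p$ and $\mathrm p^*$ gives
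$$\mathbb E_{\mathrm p}h\le3\mathbb E_*h+6D\qquad\text{for }\mathrm p\in\mathcal V_1\text{ and }h\in\{\bar g_\mu,\sigma_\mu\}.\tag{9}$$
Take $w\in\{w^+,w^-\}$ and the minimizer $\mu^*$ of Lemma 5. Since $F_w\ge0$, we have $\mathbb E_*g_{\mu^*}\le H_w\le\alpha_{\mathcal I}$. For $\mathrm p\in\mathcal V$, inequalities (2) and (9) give
$$\mathbb E_{\mathrm p}\bar g_{\mu^*}-\mathbb E_*\bar g_{\mu^*}\lesssim\sqrt{D\alpha_{\mathcal I}}+D.$$
By (6) and (7), the excess is at most $C(\sqrt{D/\alpha_{\mathcal I}}+D/\alpha_{\mathcal I})$. It is also at most 1, so (4) follows.

Bound (5) is trivial if $\rho>1$. Assume $\rho\le1$ in the rest of the proof.

*Approximation by the nets.* The set
$$\mathcal K=\{\mu:\mathbb E_*g_\mu\le\alpha,\ \|\mu\|\le b\}$$
is a deterministic convex body with $0$ in its interior. It lies in the unit ball $\mathcal K-\mathcal K$ of a norm. The usual volume bound gives deterministic sets $\mathcal K_l\subseteq\mathcal K$ with $|\mathcal K_l|\le(3\cdot2^l)^d$ and $\mathcal K\subseteq\mathcal K_l+2^{-l}(\mathcal K-\mathcal K)$.

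For fixed $\mu\in\mathcal K$, independence shows that the mean of $e^{Q(\mu)}$ is at most $e(1+\rho\alpha)^k\le e^{1+\kappa}$. By Markov's inequality, $Q(\mu)\le3\kappa(l+1)$ for all $l\ge0$ and $\mu\in\mathcal K_l$, except with probability
$$\sum_{l\ge0}(3\cdot2^l)^d\,e^{1+\kappa-3\kappa(l+1)}\le\delta/4.$$
We also work on this event, so the total failure probability is at most $\delta$.

Fix $\mu\in\mathcal K$. By Lemma 7, for each $0\le l\le M$ there are $\mu_l\in\mathcal N_l$ and $\nu_1,\dots,\nu_4\in\mathcal K\cup\mathcal A$ such that
$$\mu-\mu_l=2^{-l}(\nu_1-\nu_2+\nu_3-\nu_4).\tag{10}$$
We claim that
$$\mathbb E_{\mathrm p}\bar g_{t\nu}\le8t\alpha+6D\qquad\text{for }\mathrm p\in\mathcal V_1,\ \nu\in\mathcal K\cup\mathcal A,\ \rho\le t\le1.\tag{11}$$
For $\nu\in\mathcal K$, this follows from (9). For $\nu\in\mathcal A$, the inequality
$$\min(1,tg)\le\frac{2t}\rho\cdot\frac{\rho g}{1+\rho g},\qquad g\ge0,$$
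gives $\widehat{\mathbb E}_1\bar g_{t\nu}\le4td/(\rho k)\le4t\alpha$, and (3) applies.

By (10) and the definition of $f$,
$$|f_\mu-f_{\mu_l}|(i,y)\le2\sum_{a=1}^4\big(\bar g_{2^{-l}\nu_a}(i,y)+\bar g_{2^{-l}\nu_a}(i,y'_i)\big).$$
Applying (11) to $\mathrm p$ and to the reference $\mathrm p'$, we get
$$\mathbb E_{\mathrm p}|f_\mu-f_{\mu_l}|\lesssim2^{-l}\alpha+D\qquad\text{for }\mathrm p\in\mathcal V_1.\tag{12}$$
This also holds for $l=-1$ with $\mu_{-1}=0$, because $|f_\mu(i,y)|\le\bar g_\mu(i,y)+\bar g_\mu(i,y'_i)$.

*Chaining.* Let $h_l=f_{\mu_l}-f_{\mu_{l-1}}$ and $r=r_{\mu,\mu_M}$. Then
$$\bar g_\mu(i,y)=\bar g_\mu(i,y'_i)+\sum_{l=0}^Mh_l(i,y)+r(i,y).\tag{13}$$
Fix $\mathrm p\in\mathcal V$. The first term does not depend on $y$, so it has the same expectation under $\mathrm p$ and $\mathrm p^*$.

Both $\mathrm p$ and $\mathrm p^*$ pass $(h_l,2,x_l)$, and $x_l=36\rho\alpha(l+1)$. By (12),
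$$\begin{aligned}\sum_{l=0}^M(\mathbb E_{\mathrm p}h_l-\mathbb E_*h_l)&\lesssim\sum_{l=0}^M\Big(\sqrt{x_l2^{-l}\alpha}+\sqrt{x_lD}+x_l\Big)\\&\lesssim\alpha\sqrt\rho+D+\alpha\rho(M+1)^3\ \lesssim\ \alpha\sqrt\rho+D.\end{aligned}\tag{14}$$
Here we used $\sqrt D\sum_l\sqrt{x_l}\le D+(\sum_l\sqrt{x_l})^2$ and $(M+1)^3\lesssim2^{M/2}\le\rho^{-1/2}$.

*The remainder.* We show that the error from $r$ is offset by the amount that clipping saves. First,
$$|r_{\mu,\mu}(i,y)|\le\sigma_\mu(i,y)+\sigma_\mu(i,y'_i).\tag{15}$$
To see this, write $a=g_\mu(i,y)$ and $a'=g_\mu(i,y'_i)$. The numbers $\min(1,a)-\min(1,a')$ and $f_\mu(i,y)$ lie in $[-1,1]$ and do not have opposite signs, so they differ by at most 1. Since projection onto $[-1,1]$ is 1-Lipschitz, they also differ by at most $(a-1)_++(a'-1)_+$. These two bounds give (15).

Let $s=\mathbb E_*\sigma_\mu$. We have $2^{-M}\alpha\le2\kappa/k\lesssim D$. Thus (15), together with (9) for $\mathrm p$ and $\mathrm p'$ and (12) for $l=M$, gives $\mathbb E_{\mathrm p}|r|+\mathbb E_*|r|\lesssim s+D$. Both $\mathrm p$ and $\mathrm p^*$ pass $(r,2,D)$, so
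$$\mathbb E_{\mathrm p}r-\mathbb E_*r\le C\sqrt{D(s+D)}+2D\le s+CD.\tag{16}$$
Finally, $\mathbb E_*\bar g_\mu+s\le\mathbb E_*g_\mu$. Combining (13), (14), and (16), we obtain
$$\mathbb E_{\mathrm p}\bar g_\mu\le\mathbb E_*g_\mu+C(\alpha\sqrt\rho+D)\qquad\text{for all }\mathrm p\in\mathcal V,\ \mu\in\mathcal K.\tag{17}$$

*The bound in (5).* Let $\alpha_{\mathcal I}\ge\alpha$, take $w$ and $\mu^*$ as above, and set $t=\alpha/\alpha_{\mathcal I}\le1$. Then $t\mu^*\in\mathcal K$ and $\bar g_{\mu^*}\le\bar g_{t\mu^*}/t$. By (7) and (17), every $\mathrm p\in\mathcal V$ satisfies
$$\mathbb E_{\mathrm p}w\le F_w(\mu^*)+\mathbb E_*g_{\mu^*}+\frac Ct(\alpha\sqrt\rho+D)=H_w+C\alpha_{\mathcal I}\Big(\sqrt\rho+\frac D\alpha\Big).$$
Bound (5) follows from (6), since $\kappa\lesssim d+\log(1/\delta)$ and $\log(1/\delta)/(\alpha k)\le\rho\le\sqrt\rho$. ∎

## Appendix C. Proof of Theorem 4

We can assume $d\ge2$ by adding a zero feature. The algorithm uses only the first half, and we write $\widehat{\mathbb E}=\widehat{\mathbb E}_1$.

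*Coverage.* Let $R=\sqrt k+1$, and consider all the sets
$$\{g_\mu>u\}\cap\{g_{\nu_1}\le R\}\cap\dots\cap\{g_{\nu_{2d}}\le R\}.\tag{18}$$
They include the sets $\{g_\mu>u\}$. By (8), this family has $\log S\lesssim d^2\log(2kT)$. By Lemma 6, there is $D'\le\Gamma^C/k$ such that, with probability at least $1-\delta$, $\mathrm p^*$ passes $(\mathbb I_E,1,D')$ for all these sets $E$. Fix such a sample.

For $w\in\{w^+,w^-\}$, let $U(\mu)=F_w(\mu)+\widehat{\mathbb E}\bar g_\mu$. By (7) and integration over level sets,
$$\mathbb E_*w\le U(\mu)+\sqrt{D'}+D'\qquad\text{for every }\mu.$$
The algorithm uses the smallest such bound among the points it examines, and converts it into an endpoint by (6). This proves coverage. It remains to find, with probability at least $3/4$ for each $w$, a point with $U(\mu)\le H_w+\Gamma^C/\sqrt k$.

*The ellipsoid method.* Define
$$\ell_\mu(i,y)=\max_{\tilde y}\big\{w(i,\tilde y)+(\Phi_i(\tilde y)-\Phi_i(y))^\top\mu\big\}.$$
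This function is convex in $\mu$, and $\ell_\mu-g_\mu\in[0,1]$ is the $i$-th term in $F_w(\mu)$. The minimizer $\mu^*$ of Lemma 5 satisfies $\mathbb E_*\ell_{\mu^*}=H_w$ and $\mathbb E_*g_{\mu^*}\le1$. Let $\mathcal B$ be the ball around $\mu^*$ of radius $(2^{\beta+1}\sqrt d\,k)^{-1}$. On $\mathcal B$, both $\ell_\mu$ and $g_\mu$ are within $1/k$ of their values at $\mu^*$.

The algorithm makes one run for each $c\in\{1/k,2/k,\dots,(k+2)/k\}$. We analyze a run with $H_w+1/k\le c\le H_w+2/k$, so that $\mathbb E_*\ell_\mu\le c$ on $\mathcal B$.

A run maintains an ellipsoid, initially the ball of radius $b+1$ around the origin. We describe each iteration in affine coordinates in which the current ellipsoid is the unit ball. The iteration produces a cut $\{u:v^\top(u-z)\le0\}$ with $\|z\|\le1/(2d)$. For $v\ne0$, the shallow-cut update [19, Section 3.3] encloses the part of the unit ball with $v^\top u\le\|v\|/(2d)$ in an explicit ellipsoid whose volume is smaller by a factor $e^{-1/(Cd)}$. Hence there is a known $N\le\Gamma^C$ such that $N$ consecutive cuts cannot all contain $\mathcal B$.

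Set
$$t=8N\Big(\frac1{\sqrt k}+D'\Big),\qquad L=\lceil\log_2(k(R+1))\rceil,\qquad r=\frac1{320\,d^{3/2}L},\qquad \theta=\frac r{192\,d},$$
$$\eta=\frac2\theta\Big(5dt+\sqrt{2D'}+\frac{4RD'}\theta\Big).$$
Then $2/k\le\eta\le\Gamma^C/\sqrt k$. Call a point *good* if $U<c+\eta$ there. A run stops when it examines a good point, obtains $v=0$, or completes $N$ iterations.

Suppose the current ellipsoid contains $\mathcal B$. We show that, with conditional probability at least $1-1/(4N)$, the iteration either examines a good point or has $v^\top(u-z)<0$ for all $u\in\mathcal B$. A union bound then shows that the run finds a good point with probability at least $3/4$, as required.

Let $\mathcal P_s=\{u:\|u\|_1\le s\}$, and let $\nu_1,\dots,\nu_{2d}$ be the vertices of $\mathcal P_{1/(2d)}$.

*Case 1: some vertex $z=\nu_a$ has $\widehat{\mathbb E}\,\mathbb I\{g_z>R\}>t$.* Choose uniformly one of the labeled draws with $g_z>R$, and let $v$ be a subgradient of its gap at $z$. By Markov's inequality and (3),
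$$\widehat{\mathbb E}\,\mathbb I\{g_{\mu^*}>\sqrt k\}\le\frac32\Big(\frac1{\sqrt k}+D'\Big)\le\frac t{4N}.$$
With probability at least $1-1/(4N)$, the chosen draw therefore has $g_u\le R<g_z$ for all $u\in\mathcal B$. Convexity gives $v^\top(u-z)<0$.

*Case 2: there is no such vertex.* Let $\mathcal S=\bigcap_a\{g_{\nu_a}\le R\}$. Its complement has sample probability at most $2dt$ and, by (3), actual probability at most $2d(2t+3D')\le5dt$. Define
$$\varphi(u)=\mathbb E_*[\mathbb I_{\mathcal S}\ell_u]-c,\qquad \widehat\varphi(u)=F_w(u)+\widehat{\mathbb E}[\mathbb I_{\mathcal S}g_u]-c.$$
The function $\varphi$ is convex and is non-positive on $\mathcal B$. The algorithm can evaluate $\widehat\varphi$.

For a set in (18) with actual and sample probabilities $P$ and $\widehat P$, inequalities (2) and (3) give
$$|P-\widehat P|\le\sqrt{2D'\widehat P}+3D'\le\theta\widehat P+4D'/\theta.$$
For $u\in\mathcal P_{1/(2d)}$, convexity gives $\mathbb I_{\mathcal S}g_u\le R$. Integrate the first bound over the levels in $[0,1]$ and the second over those in $[1,R]$. With $G(u)=\widehat{\mathbb E}[\mathbb I_{\mathcal S}(g_u-1)_+]$, we obtain
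$$|\widehat\varphi(u)-\varphi(u)|\le5dt+\sqrt{2D'}+\frac{4RD'}\theta+\theta G(u)=\theta\Big(G(u)+\frac\eta2\Big).$$
If $u$ is not good, then $\widehat\varphi(u)\ge U(u)-c-2dt+G(u)\ge G(u)+\eta/2$. Therefore every $u\in\mathcal P_{1/(2d)}$ that is not good satisfies
$$1/k\le\widehat\varphi(u)\le R+1,\qquad|\widehat\varphi(u)-\varphi(u)|\le\theta\widehat\varphi(u).\tag{19}$$

For $l=0,\dots,L$, examine the vertices of $\mathcal P_{s_l}$, where $s_l=(1+l/L)/(4d)$. Let $W_l$ be the largest value of $\widehat\varphi$ at these vertices. Suppose no examined point is good. By (19) and the choice of $L$, some $l<L$ has $W_{l+1}\le2W_l$. Let $W=W_l$, and let $z$ be a vertex of $\mathcal P_{s_l}$ that attains it.

By (19) and convexity, $\varphi(z)\ge W/2$ and $\varphi\le3W$ on $\mathcal P_{s_{l+1}}$. This polytope contains the ball of radius $80r$ around $z$. On that ball, $\varphi(u)\ge2\varphi(z)-\varphi(2z-u)\ge-2W$. Hence $\varphi$ is Lipschitz with constant $5W/(40r)=W/(8r)$ on the concentric ball of radius $40r$.

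Let $\zeta$ and $\xi$ be uniform on the unit ball and the unit sphere, respectively. The divergence theorem gives the identity used in [20],
$$v_0:=\mathbb E\,\nabla\varphi(z+r\zeta)=\frac dr\,\mathbb E[\varphi(z+r\xi)\,\xi].$$
For $u\in\mathcal B$, the subgradient inequality at $z+r\zeta$ and the Lipschitz bound give
$$v_0^\top(u-z)\le\varphi(u)-\varphi(z)+2r\cdot\frac W{8r}\le-\frac W4.$$

Draw $\lceil4N(96d/r)^2\rceil$ independent copies of $\xi$, examine the points $z+r\xi$, and let $v$ be the average of $(d/r)\widehat\varphi(z+r\xi)\xi$. Since $|\varphi|\le3W$ at these points, Chebyshev's inequality shows that the same average with $\varphi$ in place of $\widehat\varphi$ is within $W/32$ of $v_0$ with probability at least $1-1/(4N)$.

If none of the points is good, (19) gives $|\widehat\varphi-\varphi|\le2\theta\varphi\le6\theta W$ at each of them. The two averages then differ by at most $6\theta Wd/r=W/32$. Thus $\|v-v_0\|\le W/16$. Since $\|u-z\|\le2$, we get $v^\top(u-z)\le-W/8<0$ for all $u\in\mathcal B$.

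There are $k+2$ runs for each $w$. Each run examines at most $\Gamma^C$ points, and each evaluation takes polynomial time. ∎
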